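# COMPUTING TRACE CORRELATION IN NEARLY LINEAR TIME FOR MATRICES OF ANY SIZE

Claude

*Autonomous unpublished manuscript*

*Abstract:* The sample trace correlation of $n$ matrices of size $p\times q$ costs order $n^2pq$ operations, and evaluating fewer pairs increases its variance. We show that this cost can be avoided. For every data set divided into $H$ slices of at least two observations, and every $0<\delta\le1$, a randomized algorithm approximates the numerator $\widehat\Delta$ of the statistic with mean squared error $O\{\delta^2(|\widehat\Delta|/n+H/n^2)\}$. It uses $\delta^{-2}npq$ arithmetic operations, up to a fixed power of $\log(n/\delta)$. The known limit laws under independence and under incomplete dependence are preserved when $\delta\to0$. For categorical labels, we obtain a nearly linear time permutation test that detects a population numerator of order $H^{1/2}/n$, which is the minimax rate for equal class sizes. No moment, smoothness or spectral condition is needed. Corresponding results hold for Gaussian, Laplacian and inverse multiquadric kernels of any bandwidth, and for distance covariance with error measured relative to the diameters of the data.

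*Key words and phrases:* hypercontractivity, independence test, matrix-valued object, random features, trace correlation.

## 1. Introduction

Dependence measures built from pairwise distances are expensive in large samples. The trace correlation of Zhao and Zhu (preprint), cited below as ZZ, is an example. For the 60,000 training images of the MNIST data, it involves about $1.8\times10^9$ distances between $28\times28$ matrices. ZZ reduce the cost by using many slices and many blocks, but they also find that power falls as slices are added. This raises the question of whether the accuracy of the complete statistic can be had in roughly the time needed to read the data.

The question has been studied extensively for distance covariance (Székely et al., 2007) and the maximum mean discrepancy (Gretton et al., 2012). Sorting settles it for univariate distance covariance (Huo and Székely, 2016). Block and incomplete U-statistics work in any dimension but lose power (Zaremba et al., 2013; Schrab et al., 2022). For random Fourier features (Rahimi and Recht, 2007), the general guarantee of optimal separation in maximum mean discrepancy needs quadratic time (Choi and Kim, 2024). The cost of Nyström tests depends on the spectrum of the kernel (Chatalic et al., 2025). Coreset tests run in nearly linear time under tail and smoothness conditions, with powers of $\log n$ that grow with the dimension (Domingo-Enrich et al., 2023). See also Choi et al. (2026) on minimax-optimal tests in sub-quadratic time.

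The work closest to ours is that of Ahle et al. (2020) and Phillips and Tai (2020). They sketch a Taylor expansion of the Gaussian kernel and obtain nearly relative error, at a cost polynomial in the radius of the data measured in bandwidths. That dependence is an obstacle here. The arccosine and Euclidean distances are not smooth at zero, so they involve bandwidths that are polynomially small in $n$.

We answer the question affirmatively, with accuracy measured against the worst-case standard error of the complete statistic. The running time is linear in $npq$ up to a fixed power of $\log n$, and the guarantee holds for every data set. To our knowledge, no such guarantee was available even for the Gaussian two-sample statistic.

The main idea is to replace independent random directions by all $2^m$ signed sums of $m$ Gaussian directions. With $m$ of order $\log^2n$, these sums represent events of probability $1/n$ in about the right proportion. The resulting Fourier features form a tensor product, which can be compressed without being written down. The first step rests on Nelson's (1973) inequality, and is related to the use of hypercontractivity for sampling by random equators in Klartag and Regev (2011). The compression is a sequential form of the recursive sketch of Ahle et al. (2020), built from the hashing matrices of Charikar et al. (2004).

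Section 2 gives the algorithm and its statistical properties. Section 3 compares it with two standard shortcuts, Section 4 treats other kernels, and Section 5 discusses limitations. The proofs are in the Supplementary Material at the end.

## 2. The Fast Trace Correlation

### 2.1 The rationale

Matrices carry the Frobenius norm. For $\mathbf X\in\mathbb R^{p\times q}$, define the unit vector $z(\mathbf X)=(1,\operatorname{vec}\mathbf X)/(1+\|\mathbf X\|^2)^{1/2}$, and put
$$d(\mathbf X,\mathbf X')=\arccos\langle z(\mathbf X),z(\mathbf X')\rangle,\qquad k=\pi/2-d .$$
We call $k$ the trace kernel. It is positive semidefinite because the Taylor coefficients of $\arcsin$ are nonnegative. For a signed measure $\nu$, write $\|\nu\|_k^2=\iint k\,d\nu\,d\nu$.

Let $T_1$ be the mean distance between two independent copies of $\mathbf X$. Let $T_2$ be the mean distance between two copies drawn independently given a common $Y$. The trace correlation is $(T_1-T_2)/T_1$.

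Suppose that $\mathbf X_1,\ldots,\mathbf X_n$ have been divided, according to their labels, into $H\ge2$ slices of sizes $n_h\ge2$. The estimator of ZZ is $\widehat{\mathrm T}=\widehat\Delta/\widehat T_1$, where $\widehat T_1$ is the average of all pairwise distances and
$$\widehat\Delta=\sum_{i\ne j}a_{ij}k(\mathbf X_i,\mathbf X_j),\qquad a_{ij}=\sum_{h=1}^H\frac{I(i,j\in\text{slice }h)}{n(n_h-1)}-\frac1{n(n-1)}. \tag{2.1}$$

A random function $\varphi$ with $E\{\varphi(x)\varphi(x')\}=k(x,x')$ turns a double sum over the data into the square of a single sum. The difficulty is that a small mean of this square may come from rare large values. The following definition excludes that possibility.

**Definition 1.** A random real function $\varphi$ is an *$\varepsilon$-regular feature* for a kernel $k$, with constant $C_0$, if:

(F1) $|E\{\varphi(x)\varphi(x')\}-k(x,x')|\le\varepsilon$ for all $x,x'$.

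(F2) For any finite list of points $x_i$, and vectors $y_i$ in any Euclidean space, $Z=\|\sum_i\varphi(x_i)y_i\|^2$ satisfies
$$(EZ^2)^{1/2}\le C_0\Big\{EZ+\varepsilon\Big(\sum_i\|y_i\|\Big)^2\Big\}.$$

We start with the Gaussian kernel $g_t(x,x')=\exp(-t\|x-x'\|^2/2)$ on $\mathbb R^D$, where $t\ge0$. A *hashing matrix* has independent columns, each consisting of a random sign in a uniformly chosen row and zeros elsewhere.

Fix $\lambda\ge1$ and $m=\lceil\lambda^2\rceil$. Independently draw standard normal vectors $B_1,\ldots,B_m\in\mathbb R^D$ and hashing matrices $S_1,\ldots,S_m\in\mathbb R^{m\times2m}$. Starting from a fixed unit vector $v_0\in\mathbb R^m$, define
$$\vartheta_a(x)=(t/m)^{1/2}\langle B_a,x\rangle,\qquad w_a=(\cos\vartheta_a,\sin\vartheta_a)^{\mathrm T},\qquad v_a=S_a(v_{a-1}\otimes w_a), \tag{2.2}$$
and set $\Phi_t(x)=v_m(x)$. One evaluation costs $O(mD+m^2)$ operations.

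**Proposition 1.** *For all $t\ge0$, $E\langle\Phi_t(x),\Phi_t(x')\rangle=g_t(x,x')$. For any finite list of points $x_i$ and vectors $y_i$, the variable $Z_t=\|\sum_i\Phi_t(x_i)\otimes y_i\|^2$ satisfies*
$$(EZ_t^2)^{1/2}\le11\Big\{EZ_t+e^{-\lambda}\Big(\sum_i\|y_i\|\Big)^2\Big\}.$$

The bound involves neither the bandwidth nor the positions of the points. We can therefore combine it over all the scales that make up the trace kernel.

Throughout, an arithmetic operation, an elementary function, and a normal or uniform random draw each have unit cost. A table of $O\{\log^2(1/\varepsilon)\}$ quadrature nodes and weights, which depends only on the kernel and $\varepsilon$, is regarded as precomputed. The letters $C$ and $c$ denote positive constants, which are absolute for the trace kernel.

**Theorem 1.** *Let $0<\varepsilon\le1/3$ and $\ell=\log(1/\varepsilon)$. For all $p$ and $q$, the trace kernel has an $\varepsilon$-regular feature with constant $20$. Drawing it, or evaluating it at one matrix, takes $O(pq\,\ell^2+\ell^6)$ operations.*

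### 2.2 The estimation

A regular feature gives only constant relative accuracy. We improve on this by using independent features on blocks whose size is matched to the signal.

Let $P$ and $P'$ be finitely supported laws from which we can sample, and let $\theta=\|P-P'\|_k^2$. For $b\ge2$, draw a fresh feature $\varphi$ and independent points $U_i\sim P$ and $U_i'\sim P'$, $i\le b$. With $\psi_i=\varphi(U_i)-\varphi(U_i')$, put
$$W_b=\frac{(\sum_i\psi_i)^2-\sum_i\psi_i^2}{b(b-1)}.$$
Given an integer $N\ge2$, proceed as follows.

1. Let $\theta_0$ be a median of $\lceil8\log N\rceil$ independent averages, each of a sufficiently large constant number of independent copies of $W_N$.
2. Set $b=\max[2,\lfloor\{\max(\theta_0,0)+1/N\}^{-1}\rfloor]$.
3. Let $\widetilde\theta$ be the average of $\lceil N/b\rceil$ new independent copies of $W_b$.

**Proposition 2.** *Let $k$ be a bounded positive semidefinite kernel, and let $\varphi$ be $\varepsilon$-regular with $\varepsilon\le1/N$. The procedure uses $O(N\log N)$ draws and evaluations, and*
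$$|E\widetilde\theta-\theta|\le4\varepsilon,\qquad \operatorname{var}(\widetilde\theta)\le C(\theta/N+1/N^2).$$
*The constants depend only on $\sup|k|$ and $C_0$.*

Now let $\widehat P_h$ and $\widehat P$ be the empirical laws of slice $h$ and of the whole sample. Put $Q_h=\|\widehat P_h-\widehat P\|_k^2$. For independent $U,U'\sim\widehat P$, put
$$r_i=E_{U,U'}\{k(\mathbf X_i,\mathbf X_i)-2k(\mathbf X_i,U)+k(U,U')\}.$$
We show in Section S3 that
$$\widehat\Delta=\sum_h\gamma_hQ_h-\sum_i\kappa_ir_i,\qquad \gamma_h=\frac{n_h^2}{n(n_h-1)},\qquad \kappa_i=\frac1{n(n_h-1)}-\frac1{n(n-1)}, \tag{2.3}$$
where $h$ in the last expression is the slice containing $i$.

Fix $0<\delta\le1$ and $\varepsilon=\delta^2/(2n)$. Estimate each $Q_h$ by the procedure above with $N=\lceil n_h/\delta^2\rceil$. Estimate each $r_i$ by averaging over $\lceil\delta^{-2}\rceil$ draws of $(U,U')$. All these computations are independent, and substituting them into (2.3) defines $\widetilde\Delta$. Finally, let $\widetilde T_1$ be the average distance over $\lceil n/\delta^2\rceil$ independent uniform pairs of distinct indices, and put $\widetilde{\mathrm T}=\widetilde\Delta/\widetilde T_1$.

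**Theorem 2.** *Fix any data set, any division into $H\ge2$ slices of at least two observations, and any $0<\delta\le1$. The algorithm takes*
$$O\big[\delta^{-2}n\{pq\log^3(n/\delta)+\log^7(n/\delta)\}\big]$$
*operations. With expectation over the algorithm only,*
$$E(\widetilde\Delta-\widehat\Delta)^2\le C\delta^2\Big(\frac{|\widehat\Delta|}n+\frac H{n^2}\Big),\qquad E(\widetilde T_1-\widehat T_1)^2\le\frac{C\delta^2}n. \tag{2.4}$$

For comparison, the sampling variance of $\widehat\Delta$ for categorical labels is at most $C(\Delta/n+H/n^2)$, where $\Delta$ is its population counterpart; see (S.4). The computational error obeys the same bound multiplied by $\delta^2$, at every signal strength.

### 2.3 The asymptotic behaviors

We first transfer the large-sample theory of $\widehat{\mathrm T}$ to $\widetilde{\mathrm T}$. In the next theorem, the law of $(\mathbf X,Y)$ and the dimensions may change with $n$.

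**Theorem 3.** *Let the pairs $(\mathbf X_i,Y_i)$ be independent and identically distributed, with $T_1$ bounded away from zero. Suppose that the labels determine $H\ge2$ slices of at least two observations, and that $\delta\to0$ as $n\to\infty$.*

1. *We have $\widetilde{\mathrm T}-\widehat{\mathrm T}=o_p(n^{-1/2})$.*
2. *If $\widehat\Delta=O_p(H/n)$, then $\widetilde{\mathrm T}-\widehat{\mathrm T}=o_p(H^{1/2}/n)$. This condition holds when $\mathbf X$ and $Y$ are independent.*

The null normalization of ZZ is of order $n/H^{1/2}$. Hence parts 1–3 of their Theorem 1 and parts 1–2 of their Theorem 2 carry over to $\widetilde{\mathrm T}$ under the same conditions. Part 2 above also covers local alternatives under which $n\widehat{\mathrm T}/H^{1/2}$ stays bounded in probability. The choice $\delta=1/\log n$ keeps the time nearly linear.

There is also a finite-sample guarantee for categorical labels. Suppose that the slices are independent random samples from laws $P_1,\ldots,P_H$, and put
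$$\bar P=\sum_h(n_h/n)P_h,\qquad \Delta=\sum_h(n_h/n)\|P_h-\bar P\|_k^2 .$$
Thus $\Delta=T_1-T_2$ for the class probabilities $n_h/n$. Run the algorithm with $\delta=1$ on the data and, independently, on $\lceil1/\alpha\rceil$ random permutations of the labels. Reject independence if the original $\widetilde\Delta$ strictly exceeds all the others.

**Theorem 4.** *Let $\alpha,\beta>0$ with $\alpha+\beta<1$. There are positive constants $C_{\alpha,\beta}$ and $c_{\alpha,\beta}$ such that the following hold for all $p,q$, all $H\ge2$ and all $n_h\ge2$.*

1. *The test has level at most $\alpha$ and takes $O\{\alpha^{-1}n(pq\log^3n+\log^7n)\}$ operations. Its power is at least $1-\beta$ whenever $\Delta\ge C_{\alpha,\beta}H^{1/2}/n$.*
2. *If the $n_h$ are equal, no level-$\alpha$ test, whatever its running time, has power $1-\beta$ against all alternatives with $\Delta\ge c_{\alpha,\beta}H^{1/2}/n$.*

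The second part is a standard mixture bound. We include it to show that the first attains the optimal rate.

## 3. Two Comparisons

The following examples show why the usual shortcuts do not give Theorem 2.

**Example 1.** Suppose that $\mathbf X$ and $Y$ are independent, and let $\sigma^2$ be the variance of the doubly centered distance. Consider a weighted sum of distances over $L$ distinct pairs chosen in advance, with weights $u_e$ satisfying $\sum_e|u_e|\ge1$. The second-order terms in its Hoeffding decomposition are orthogonal, so its variance is at least $\sigma^2\sum_eu_e^2\ge\sigma^2/L$. For fixed $H$ and $\sigma>0$, a null variance of order $n^{-2}$ therefore requires order $n^2$ pairs.

**Example 2.** The ordinary Fourier feature for $g_1$ on the line is $\varphi(x)=2^{1/2}\cos(Bx+U)$, with $B$ standard normal and $U$ uniform on $[0,2\pi]$. Take $x_j=2\pi j$ and $y_j=1/L$ for $j\le L$. In the notation of (F2), $EZ\le2/L$. However, $E(Z\mid B)\ge1/2$ when $|B|\le1/(8L)$, so $EZ^2\ge c/L$. An average of independent features thus needs order $L$ terms to have bounded relative variance. Construction (2.2) achieves this with $O(\log^2L)$ directions.

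## 4. Detecting Dependence with Other Kernels

The method applies to two further families of kernels on $\mathbb R^D$.

(K1) The kernel is $g(\|x-x'\|/s)$, with an arbitrary bandwidth $s>0$. Here $g$ is continuous, defines a positive semidefinite kernel in every dimension, and satisfies
$$g(0)-g(u)\le Au^a,\qquad g(u)-g(\infty)\le Au^{-a}\qquad(u>0)$$
for some $A,a>0$.

(K2) The kernel is $\|x\|+\|x'\|-\|x-x'\|$, restricted to the unit ball.

Family (K1) contains the Gaussian, Laplacian and inverse multiquadric kernels. If $g(0)=1$, it also contains $\arcsin\{(1+g)/2\}$, since $\arcsin$ is Hölder continuous and has nonnegative Taylor coefficients. This covers the kernel trace correlations in Section 4 of ZZ. Kernel (K2) yields energy distance and distance covariance, after the data are translated and rescaled into the unit ball.

We can now let both objects be matrix-valued. For pairs $(\mathbf X_i,\mathbf Y_i)$ and kernels $k_1,k_2$, put
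$$V=\|\widehat P_{\mathbf X\mathbf Y}-\widehat P_{\mathbf X}\otimes\widehat P_{\mathbf Y}\|^2_{k_1\otimes k_2}.$$
This is the sample Hilbert–Schmidt independence criterion. Under (K2), it is the squared sample distance covariance.

**Theorem 5.** *Let each of $k_1$ and $k_2$ be the trace kernel or a kernel in (K1) or (K2), and let $D$ bound the dimensions of their arguments. The constants below depend only on the profiles $g$, and not on the bandwidths or on $D$.*

1. *For $0<\varepsilon\le1/3$ and $\ell=\log(1/\varepsilon)$, both $k_1$ and $k_1\otimes k_2$ have $\varepsilon$-regular features with constant $C$ and cost $O(D\ell^2+\ell^6)$.*
2. *The statements about $\widetilde\Delta$ in Theorem 2, and part 1 of Theorem 4, hold with $k_1$ in place of $k$ and $D$ in place of $pq$.*
3. *For every set of $n\ge2$ pairs and every $0<\delta\le1$, one can compute $\widetilde V$ in $O[\delta^{-2}n\{D\log^3(n/\delta)+\log^7(n/\delta)\}]$ operations such that*
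$$E(\widetilde V-V)^2\le C\delta^2(V/n+1/n^2).$$

Taking $H=2$ in part 2 gives a nearly linear time Gaussian two-sample test. It detects a maximum mean discrepancy of order $n^{-1/2}$ between balanced samples, uniformly over all distributions, dimensions and bandwidths.

## 5. Discussion

The running time in Theorem 2 does not depend on $H$. The number of slices can therefore be chosen on statistical grounds alone.

The results have three limitations. First, the logarithmic powers and constants are not optimized. We report no experiments, and claim no speed advantage at any particular sample size. Second, the algorithm uses the entries of the matrices and the form of the kernel, so it does not apply to an arbitrary table of distances. Third, (2.4) is calibrated to the worst-case null standard error $H^{1/2}/n$. If the quantity $\sigma$ of Example 1 tends to zero with the dimension, our bound preserves the studentized statistic only when $\delta=o(\sigma)$, and the cost grows accordingly. We do not know whether this factor can be avoided.

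## Supplementary Material

### S1. Proof of Proposition 1

We use Gaussian hypercontractivity in the following form (Nelson, 1973; O'Donnell, 2014, Chapter 11). If $B,B'$ are jointly Gaussian standard normal vectors with cross-covariance $\rho I$, and $f\ge0$, then
$$E\{f(B)f(B')\}\le\big[E\{f(B)^{1+|\rho|}\}\big]^{2/(1+|\rho|)}. \tag{S.1}$$
The case $\rho<0$ follows from the usual two-function inequality applied to $f(x)$ and $f(-x)$.

**Lemma 1.** *Let $f:\mathbb R^D\to[0,1]$ be measurable, with Gaussian mean $\mu$. For $s\in\{-1,1\}^m$, put $B_s=m^{-1/2}\sum_as_aB_a$, and let $F=2^{-m}\sum_sf(B_s)$. If $m\ge\lambda^2$, then $EF=\mu$ and $EF^2\le2e^2\max(\mu,e^{-\lambda})^2$.*

*Proof.* Each $B_s$ is standard normal, so $EF=\mu$. The pair $(B_s,B_{s'})$ has correlation $\rho=\langle s,s'\rangle/m$. Put $\bar\mu=\max(\mu,e^{-\lambda})$. Since $f\le1$, inequality (S.1) gives
$$E\{f(B_s)f(B_{s'})\}\le\bar\mu^{2/(1+|\rho|)}\le\bar\mu^2e^{2\lambda|\rho|}.$$
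For independent uniform $s,s'$, the variable $\rho$ is an average of $m$ independent signs. Hence $Ee^{2\lambda|\rho|}\le2e^{2\lambda^2/m}\le2e^2$. Averaging over $s,s'$ completes the proof. ∎

**Lemma 2.** *If $S$ is a hashing matrix with $M$ rows and $A$ is a fixed matrix, then $E\|SA\|^2=\|A\|^2$ and $E\|SA\|^4\le(1+2/M)\|A\|^4$.*

*Proof.* Let column $i$ of $S$ have sign $\zeta_i$ in row $h_i$, and let $A_i$ be row $i$ of $A$. Then
$$\|SA\|^2-\|A\|^2=2\sum_{i<j}\zeta_i\zeta_jI(h_i=h_j)\langle A_i,A_j\rangle .$$
The summands are centered and orthogonal. The variance is therefore $(4/M)\sum_{i<j}\langle A_i,A_j\rangle^2\le2\|A\|^4/M$. ∎

To prove the proposition, normalize so that $\sum_i\|y_i\|=1$. For $0\le a\le m$, define
$$A^{(a)}=\sum_iv_a(x_i)\otimes w_{a+1}(x_i)\otimes\cdots\otimes w_m(x_i)\otimes y_i .$$
Then $Z_t=\|A^{(m)}\|^2$. At the other end,
$$\|A^{(0)}\|^2=\sum_{i,j}\langle y_i,y_j\rangle\prod_{a=1}^m\cos\{\vartheta_a(x_i)-\vartheta_a(x_j)\}=2^{-m}\sum_sf(B_s),$$
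where $f(B)=\|\sum_j\exp(\mathrm i\,t^{1/2}\langle B,x_j\rangle)y_j\|^2$. The second equality follows by writing each cosine as an average of two exponentials. The function $f$ takes values in $[0,1]$, and its Gaussian mean is $\mu=\sum_{i,j}g_t(x_i,x_j)\langle y_i,y_j\rangle$.

Regard $A^{(a-1)}$ as a matrix whose $2m$ rows correspond to its first two tensor factors. Then $A^{(a)}=S_aA^{(a-1)}$, and $S_a$ is independent of $A^{(a-1)}$. Applying Lemma 2 a total of $m$ times, and then Lemma 1, gives
$$EZ_t=\mu,\qquad EZ_t^2\le(1+2/m)^m\,2e^2\bar\mu^2\le2e^4\bar\mu^2\le11^2\bar\mu^2 .$$
The covariance identity follows from $EZ_t=\mu$ by polarization. ∎

### S2. Proofs of Theorem 1 and Theorem 5, part 1

*Step 1: representation.* We write each kernel as
$$k(x,x')=\int G_t(x,x')\,\omega(dt),\qquad G_t(x,x')=\iint g_t\,d\nu_x\,d\nu_{x'}, \tag{S.2}$$
where $\omega$ is a positive measure on $[0,\infty)$. Here $\nu_x$ is a signed measure with at most two atoms and total variation at most $2$. For $E_I=\{0\}\cup[2^{-I},2^I)$ and integers $I\ge1$, we also verify that
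$$\sup_{x,x'}\int_{E_I^c}|G_t|\,d\omega\le C2^{-cI},\qquad \Omega_I:=\omega(E_I)\le C2^{I/2}. \tag{S.3}$$

For the trace kernel, let $K_0(t)=\int_0^\infty e^{-t\cosh u}du$. For $|\rho|<1$,
$$\int_0^\infty K_0(t)\cosh(\rho t)\,dt=\int_0^\infty\frac{\cosh u}{\cosh^2u-\rho^2}\,du=\frac\pi{2(1-\rho^2)^{1/2}} .$$
Integration in $\rho$ gives, for $|\rho|\le1$,
$$\arcsin\rho=\int_0^\infty e^{-t}\sinh(\rho t)\,\omega(dt),\qquad \omega(dt)=\frac{2e^tK_0(t)}{\pi t}\,dt .$$
Let $\nu_{\mathbf X}$ put masses $\pm1/2$ at $\pm z(\mathbf X)$. Then $G_t=e^{-t}\sinh(\rho t)$ with $\rho=\langle z(\mathbf X),z(\mathbf X')\rangle$, which proves (S.2). Since $\cosh u\ge1+u^2/2$, the density of $\omega$ is at most $t^{-3/2}$. Together with $|G_t|\le\min(t,1/2)$, this proves (S.3).

For (K2), let $\nu_x$ put mass $1$ at $x$ and mass $-1$ at $0$, and take $\omega(dt)=(2\pi)^{-1/2}t^{-3/2}dt$. The identity $u=\int(1-e^{-tu^2/2})\,\omega(dt)$ for $u\ge0$ gives (S.2). The bound $|G_t|\le2\min(t,1)$ gives (S.3).

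For (K1), rescale the data so that the bandwidth is one, and let $\nu_x$ be the point mass at $x$. Schoenberg's (1938) theorem states that a continuous radial function that is positive semidefinite in every dimension has the form $g(u)=\int e^{-tu^2/2}\omega(dt)$, with $\omega$ finite and positive. Then (S.3) follows from
$$(1-e^{-1/2})\,\omega\{t\ge u^{-2}\}\le g(0)-g(u),\qquad e^{-1/2}\,\omega\{0<t\le u^{-2}\}\le g(u)-g(\infty).$$

*Step 2: quadrature.* On each dyadic interval $[\tau,2\tau)$ in $E_I$, Gaussian quadrature replaces $\omega$ by a positive measure on at most $L$ points of $[\tau,2\tau]$, with the same moments of degrees below $L$. For $u\ge0$, the Taylor polynomial of $t\mapsto e^{-tu}$ of degree $L-1$ about $3\tau/2$ has error at most
$$e^{-\tau u}(\tau u/2)^L/L!\le2^{-L}$$
on this interval. Retain any atom at zero. We obtain $J\le2IL+1$ nodes $t_j$, with weights $\omega_j\ge0$ summing to $\Omega_I$, such that
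$$\sup\Big|k-\sum_j\omega_jG_{t_j}\Big|\le C2^{-cI}+8\,\Omega_I2^{-L}.$$
Choose $I,L=O(\ell)$ so that this is at most $\varepsilon$. Then choose $1\le\lambda=O(\ell)$ so that $4\Omega_Ie^{-\lambda}\le\varepsilon$.

*Step 3: the feature.* Let $\Phi(x)$ be the concatenation of the vectors $\omega_j^{1/2}\int\Phi_{t_j}\,d\nu_x$, all built from the same $B_a$ and $S_a$. Put $\varphi(x)=\langle\zeta,\Phi(x)\rangle$, where $\zeta$ is an independent vector of independent signs. By Proposition 1, $E\{\varphi(x)\varphi(x')\}=\sum_j\omega_jG_{t_j}(x,x')$. This proves (F1).

For (F2), let $A=\sum_i\Phi(x_i)y_i^{\mathrm T}$. Lemma 2 with one row gives $EZ=E\|A\|^2$ and $EZ^2\le3E\|A\|^4$. Moreover, $\|A\|^2=\sum_j\omega_jZ_{t_j}$, where each $Z_{t_j}$ is as in Proposition 1 for a list whose weights have total norm at most $2\sum_i\|y_i\|$. Minkowski's inequality gives
$$(EZ^2)^{1/2}\le11\sqrt3\,\Big\{EZ+4\Omega_Ie^{-\lambda}\Big(\sum_i\|y_i\|\Big)^2\Big\},$$
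which is (F2) with constant $20$.

The $m$ projections are shared by all $J$ scales. The cost is thus $O(mD+Jm^2)$, with $m,J=O(\ell^2)$. For the trace kernel $D=pq+1$, which proves Theorem 1.

*Step 4: products.* Take independent $\varepsilon$-regular features $\varphi_1,\varphi_2$ for the bounded kernels $k_1,k_2$. Their product satisfies (F1) with $C\varepsilon$. Given points $(x_i,x_i')$, choose Euclidean vectors $e_i$ with $\langle e_i,e_j\rangle=E\{\varphi_1(x_i)\varphi_1(x_j)\}$, so that $\|e_i\|\le C$. Let $Z=\|\sum_i\varphi_1(x_i)\varphi_2(x_i')y_i\|^2$. Property (F2) for $\varphi_1$ gives
$$\{E(Z^2\mid\varphi_2)\}^{1/2}\le20\Big\|\sum_i\varphi_2(x_i')\,e_i\otimes y_i\Big\|^2+20\varepsilon\Big\{\sum_i|\varphi_2(x_i')|\,\|y_i\|\Big\}^2 .$$
Take $L^2$ norms. The first squared norm has mean $EZ$, and (F2) for $\varphi_2$ applies to it. For the second term, use Minkowski's inequality in $L^4$ and $E\varphi_2(x')^4\le C$, which is (F2) for one point. This proves (F2) with a larger constant. Replacing $\varepsilon$ by $\varepsilon/C$ finishes the proof. ∎

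### S3. Proofs of Proposition 2, Theorem 2 and Theorem 5, part 3

*Proof of Proposition 2.* Let $k_*(x,x')=E\{\varphi(x)\varphi(x')\}$, $\nu=P-P'$ and $\theta_*=\|\nu\|_{k_*}^2$. Then $|\theta_*-\theta|\le4\varepsilon$, and $EW_b=\theta_*$ for every $b$.

Let $\widehat\nu$ be the difference of the two empirical laws in one block, and let $\bar\psi=\int\varphi\,d\widehat\nu$. In the Hilbert space of $k_*$, the element $\widehat\nu-\nu$ is an average of $b$ independent, centered and bounded vectors. Expanding the fourth power gives $E\|\widehat\nu-\nu\|_{k_*}^4\le C/b^2$.

Apply (F2) conditionally on the sampled points. For $b\le N$, we get $E\psi_i^4\le C$ and
$$E\bar\psi^4\le CE\big(\|\widehat\nu\|_{k_*}^2+4\varepsilon\big)^2\le C(\theta_*+1/b)^2 .$$
Since $|W_b|\le2\bar\psi^2+2b^{-2}\sum_i\psi_i^2$, it follows that $EW_b^2\le C(\theta_*+1/b)^2$. The selected $b$ lies in $[2,N]$, so
$$E(\widetilde\theta\mid b)=\theta_*,\qquad \operatorname{var}(\widetilde\theta\mid b)\le C(b\theta_*^2+1/b)/N .$$

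Put $\bar\theta=\theta_*+1/N$. By Chebyshev's inequality, each average in the first step is within $\bar\theta/2$ of $\theta_*$ with probability at least $3/4$. By Hoeffding's inequality, the median has the same property with probability at least $1-1/N$.

On that event $c\le b\bar\theta\le C$, because $\theta_*$ is bounded, and the conditional variance is at most $C\bar\theta/N$. On the complementary event it is at most $C(\theta_*^2+1/N)\le C\bar\theta$. Hence $\operatorname{var}(\widetilde\theta)\le C\bar\theta/N$, and $\bar\theta\le\theta+5/N$. The first step uses $O(N\log N)$ draws and evaluations, and the last uses $O(N)$. ∎

*Proof of Theorem 2.* Write $k(\mathbf X_i,\mathbf X_j)=\langle\phi_i,\phi_j\rangle$, and let $\phi_i^0=\phi_i-n^{-1}\sum_j\phi_j$. With $a_{ii}=0$, the rows of $(a_{ij})$ sum to zero. Thus (2.1) is unchanged when $\phi_i$ is replaced by $\phi_i^0$. We have $\|\phi_i^0\|^2=r_i$, and
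$$\sum_{i\ne j\text{ in slice }h}\langle\phi_i^0,\phi_j^0\rangle=n_h^2Q_h-\sum_{i\text{ in slice }h}r_i,\qquad \sum_{i\ne j}\langle\phi_i^0,\phi_j^0\rangle=-\sum_ir_i .$$
These identities give (2.3).

Note that $\gamma_h\le2n_h/n$, $0\le\kappa_i\le2/(nn_h)$ and $0\le r_i\le C$. By Proposition 2, the bias of $\widetilde\Delta$ is at most $8\varepsilon=4\delta^2/n$. Independence gives
$$\operatorname{var}(\widetilde\Delta)\le C\delta^2\sum_h\gamma_h^2\Big(\frac{Q_h}{n_h}+\frac1{n_h^2}\Big)+C\delta^2\sum_i\kappa_i^2\le C\delta^2\Big(\frac1n\sum_h\gamma_hQ_h+\frac H{n^2}\Big).$$
By (2.3), $\sum_h\gamma_hQ_h\le|\widehat\Delta|+CH/n$. This proves the first bound in (2.4). The second holds because $0\le d\le\pi$.

The algorithm uses $O\{\delta^{-2}n\log(n/\delta)\}$ draws and evaluations of features, and $O(\delta^{-2}n)$ distances. Theorem 1 now gives the running time. ∎

For Theorem 5, part 3, apply Proposition 2 to $k_1\otimes k_2$, with $P=\widehat P_{\mathbf X\mathbf Y}$, $P'=\widehat P_{\mathbf X}\otimes\widehat P_{\mathbf Y}$, $N=\lceil n/\delta^2\rceil$ and $\varepsilon=\delta^2/(2n)$. Both laws are sampled by drawing uniform indices. ∎

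### S4. Proofs of Theorems 3 and 4 and Theorem 5, part 2

Consider first the model of Theorem 4. Direct calculation gives
$$\sum_{i\ne j}a_{ij}^2=\sum_h\frac{n_h}{n^2(n_h-1)}-\frac1{n(n-1)}\le\frac{2H}{n^2}.$$
Let $\phi_i=k(\mathbf X_i,\cdot)$ in the reproducing kernel Hilbert space of $k$. Put $\xi_i=\phi_i-E\phi_i$ and $\mu_i=E\phi_i-n^{-1}\sum_jE\phi_j$. Then $\sum_ja_{ij}\mu_j=\mu_i/(n-1)$ and $\sum_i\|\mu_i\|^2=n\Delta$. Therefore
$$\widehat\Delta=\frac{n\Delta}{n-1}+\frac2{n-1}\sum_i\langle\xi_i,\mu_i\rangle+\sum_{i\ne j}a_{ij}\langle\xi_i,\xi_j\rangle .$$
The $\xi_i$ are independent, centered and bounded, so
$$E\widehat\Delta=n\Delta/(n-1),\qquad \operatorname{var}(\widehat\Delta)\le C(\Delta/n+H/n^2). \tag{S.4}$$

*Proof of Theorem 3.* Both $\widehat T_1-T_1$ and $\widetilde T_1-T_1$ tend to zero in probability, and
$$\widetilde{\mathrm T}-\widehat{\mathrm T}=\big\{\widetilde\Delta-\widehat\Delta-(\widehat\Delta/\widehat T_1)(\widetilde T_1-\widehat T_1)\big\}\big/\widetilde T_1 .$$
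Since $|\widehat\Delta|\le\pi$, applying (2.4) conditionally on the data shows that this is $O_p\{\delta(|\widehat\Delta|/n+H/n^2)^{1/2}\}$. Both bounds follow, using $H\le n$ for the first. Under independence, (S.4) applies conditionally on the labels with $\Delta=0$, and gives $\widehat\Delta=O_p(H^{1/2}/n)$. ∎

*Proof of Theorem 4, part 1.* Under the null hypothesis, the computed statistics are exchangeable. This proves the level, and Theorem 2 gives the running time.

Let $\widehat\Delta^*$ be (2.1) after a uniform permutation of the labels. We claim that
$$E\{(\widehat\Delta^*)^2\mid\text{data}\}\le\frac2{n(n-3)}\sum_{i\ne j}a_{ij}^2\sum_{i\ne j}k(\mathbf X_i,\mathbf X_j)^2\le\frac{CH}{n^2}.$$
To see this, project the off-diagonal kernel matrix orthogonally onto the symmetric matrices with zero diagonal and zero row sums. The projection leaves $\widehat\Delta^*$ unchanged and does not increase the sum of squares. Expand the square according to whether two index pairs share two, one or no indices. The coefficient of the product of the two sums of squares is
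$$\frac2{n(n-1)}+\frac4{n(n-1)(n-2)}+\frac4{n(n-1)(n-2)(n-3)}=\frac2{n(n-3)},$$
which proves the claim.

Combining the claim and (S.4) with Theorem 2 gives
$$E(\widetilde\Delta^*)^2\le CH/n^2,\qquad E(\widetilde\Delta-E\widehat\Delta)^2\le C(\Delta/n+H/n^2).$$
Suppose that $\Delta\ge MH^{1/2}/n$ with $M\ge1$. By Chebyshev's inequality, $\operatorname{pr}(\widetilde\Delta\le\Delta/2)\le C/M$, and $\operatorname{pr}(\widetilde\Delta^*\ge\Delta/2)\le C/M^2$ for each permutation. A union bound proves the power statement for sufficiently large $M=M(\alpha,\beta)$. ∎

This argument and the proof of the bound for $\widetilde\Delta$ in Theorem 2 use only a bounded positive semidefinite kernel with a regular feature. They therefore also prove Theorem 5, part 2.

*Proof of Theorem 4, part 2.* Fix a matrix $\mathbf A$ of norm one, so that $d(\mathbf A,-\mathbf A)=\pi/2$. Under the null hypothesis, let every observation be uniform on $\{\mathbf A,-\mathbf A\}$.

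For the alternative, form $\lfloor H/2\rfloor$ pairs of slices and give each pair an independent random sign $s$. In its two slices, let $\mathbf A$ have probabilities $(1+s\eta)/2$ and $(1-s\eta)/2$. Any unpaired slice keeps the null law. For every choice of signs,
$$\Delta=\frac{2\lfloor H/2\rfloor}H\cdot\frac{\pi\eta^2}4\ge\frac{\pi\eta^2}6 .$$

With $s'$ an independent copy of $s$, the likelihood ratio of this mixture has null second moment
$$\big\{E(1+ss'\eta^2)^{2n/H}\big\}^{\lfloor H/2\rfloor}\le\cosh(2n\eta^2/H)^{H/2}\le\exp(n^2\eta^4/H).$$
Take $\eta^2=c_1H^{1/2}/n$ with $0<c_1\le1$. The total variation distance between the mixture and the null law is at most $(e^{c_1^2}-1)^{1/2}/2$. This is less than $1-\alpha-\beta$ for small $c_1$. Every level-$\alpha$ test then has average power below $1-\beta$ over these alternatives. ∎

## References

Ahle, T. D., M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, and A. Zandieh (2020). Oblivious sketching of high-degree polynomial kernels. *ACM-SIAM Symposium on Discrete Algorithms*.

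Charikar, M., K. Chen, and M. Farach-Colton (2004). Finding frequent items in data streams. *Theoretical Computer Science 312*, 3–15.

Chatalic, A., M. Letizia, N. Schreuder, and L. Rosasco (2025). A scalable Nyström-based kernel two-sample test with permutations. arXiv:2502.13570.

Choi, I. and I. Kim (2024). Computational-statistical trade-off in kernel two-sample testing with random Fourier features. arXiv:2407.08976.

Choi, I., S. Pandey, and P. Sarkar (2026). Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470.

Domingo-Enrich, C., R. Dwivedi, and L. Mackey (2023). Compress then test: Powerful kernel testing in near-linear time. *International Conference on Artificial Intelligence and Statistics*.

Gretton, A., K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola (2012). A kernel two-sample test. *Journal of Machine Learning Research 13*, 723–773.

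Huo, X. and G. J. Székely (2016). Fast computing for distance covariance. *Technometrics 58*, 435–447.

Klartag, B. and O. Regev (2011). Quantum one-way communication can be exponentially stronger than classical communication. *ACM Symposium on Theory of Computing*.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis 12*, 211–227.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Phillips, J. M. and W. M. Tai (2020). The GaussianSketch for almost relative error kernel distance. *APPROX/RANDOM*.

Rahimi, A. and B. Recht (2007). Random features for large-scale kernel machines. *Advances in Neural Information Processing Systems 20*.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Annals of Mathematics 39*, 811–841.

Schrab, A., I. Kim, B. Guedj, and A. Gretton (2022). Efficient aggregated kernel tests using incomplete U-statistics. *Advances in Neural Information Processing Systems 35*.

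Székely, G. J., M. L. Rizzo, and N. K. Bakirov (2007). Measuring and testing dependence by correlation of distances. *The Annals of Statistics 35*, 2769–2794.

Zaremba, W., A. Gretton, and M. Blaschko (2013). B-test: A non-parametric, low variance kernel two-sample test. *Advances in Neural Information Processing Systems 26*.

Zhao, D. and L. Zhu (preprint). Detect complete dependence via trace correlation in the presence of matrix-valued random objects. *Statistica Sinica*, doi:10.5705/ss.202023.0154.
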